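# IPM-Regularized Optimal Transport on the Euclidean Ball: Approximate Metrics at Quasi-Polynomial Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral Probability Metric (IPM) based regularization of optimal transport aims at metrics that interpolate to the $p$-Wasserstein metric but escape its curse of dimensionality. We study how far the two aims are compatible on the Euclidean unit ball.

For every $K>1$ we construct a regularizer whose transport formulation is within a factor $K$ of a metric, for all $p\ge1$ and all regularization weights. At unit weight, it can be estimated to accuracy $\varepsilon$ from $\exp(O_K(\log^2(1/\varepsilon)))$ samples, independently of the dimension.

We then prove a lower bound for every IPM that controls weighted moments up to order four and gives a metric up to a factor $K$ at all weights. Among these regularizers, for $2\le K\le\varepsilon^{-c}$, the optimal dimension-free sample complexity is
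$$\exp\Big(\Theta\big(\log^2(1/\varepsilon)/\log K\big)\Big).$$
It follows that Gaussian Maximum Mean Discrepancy (MMD) regularization is, at some weight, polynomially far in the dimension from every metric. This holds even for $p=1$, where we correct an earlier claim of metricity.

## 1 Introduction

Optimal transport (OT) turns a ground metric into a metric over distributions, which explains much of its use in machine learning (Peyré & Cuturi, 2019). Its main statistical drawback is that the number of samples needed to estimate it grows exponentially with the dimension (Niles-Weed & Rigollet, 2022). Regularization is the usual remedy.

Penalizing the marginals with the KL divergence (Liero et al., 2018) or with total variation (Piccoli & Rossi, 2014) is known to give metrics. These penalties, however, never regard a continuous distribution as close to its samples. Many IPMs do, and at a rate free of the dimension (Han et al., 2023). Building on Nath & Jawanpuria (2020), Manupriya et al. (2022) therefore proposed IPM-regularized $p$-Wasserstein formulations and asked when they are metrics.

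Their theorem for $p>1$ needs a small regularization weight and a ground metric bounded away from zero, so it does not cover continuous domains. Their theorem for $p=1$, which also appears in Manupriya et al. (2024), fails as stated (Remark 3.6). This leaves open the question behind the proposal: can any IPM regularizer give both a metric and dimension-free estimation?

We first show that it can, at quasi-polynomial cost, if the triangle inequality is relaxed by an arbitrarily small factor. The regularizer is obtained by closing the Gaussian RKHS ball under convex combinations and slightly discounted infimal convolutions. One generating set serves all $p$ and all weights, and the formulation converges to the $p$-Wasserstein metric as the weight grows.

We next show that this cost is necessary. Suppose that a regularizer detects weighted moments up to order four, and gives a metric up to a constant factor at every weight. We prove that no estimator of the resulting quantity has sample complexity polynomial in the dimension and $1/\varepsilon$. In sufficiently high dimension the lower bound matches our construction, up to a constant in the exponent. The argument needs no kernel structure or invariance. It uses the triangle inequality to make the generating set decode an error-correcting code, over and over.

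Section 2 fixes the formulation and the assumptions. Section 3 presents the regularizer, the lower bound and the consequences for MMD. Section 4 concludes. The two main proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$. We write $\mathcal R^+(\mathcal X)$ for the finite non-negative measures on $\mathcal X$ and $\mathcal R_1^+(\mathcal X)$ for the probability measures. A plan $\pi\in\mathcal R^+(\mathcal X\times\mathcal X)$ has marginals $\pi_1,\pi_2$ and mass $|\pi|$. The empirical measure of $n$ independent samples from $\mu$ is $\hat\mu_n$. "Rotation invariant" refers to the full orthogonal group.

### 2.1 Integral Probability Metrics

The IPM with generating set $G$ is $\gamma_G(\mu,\nu)=\sup_{f\in G}|\int f\,d(\mu-\nu)|$ (Müller, 1997). We make the usual structural assumption.

**Assumption 2.1.** $G$ is a compact, absolutely convex subset of $\mathcal C(\mathcal X)$.

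A lower bound also needs a normalization, since shrinking $G$ makes estimation trivial. We ask only that the IPM detect low-order moments.

**Assumption 2.2 (level $b>0$).** There is a 1-Lipschitz function $\omega:\mathcal X\to[b,1]$, constant on the unit sphere, such that $x\mapsto\omega(x)\langle v,x\rangle^k$ belongs to $G$ for all $|v|\le1$ and $0\le k\le4$.

The following examples satisfy both assumptions with $b$ independent of $d$.

**Gaussian MMD:** For the kernel $e^{-|x-y|^2/2}$, the function $e^{-|x|^2/2}\langle v,x\rangle^k$ has RKHS norm $\sqrt{k!}\,|v|^k$. Take $\omega=e^{-|x|^2/2}/5$ and $b=1/9$.

**Radial MMD:** Let the kernel be $\int e^{-a|x-y|^2/2}d\xi(a)$, where $\xi$ is a fixed, finite, nonzero measure on $(0,\infty)$. This includes the Laplace and inverse multi-quadratic kernels. Take for $\omega$ a small multiple of $\int_A e^{-a|x|^2/2}d\xi(a)$, where $A\subset(0,\infty)$ is compact and $\xi(A)>0$.

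**Max-sliced Kantorovich:** Here $G$ is the closed convex hull of the 1-Lipschitz ridge functions bounded by one. Take $\omega\equiv1/4$.

### 2.2 Optimal Transport

For $p,q\in[1,\infty)$ and $\iota\in\{0,1-1/p\}$, put
$$I(\pi)=\int|x-y|^p\,d\pi,\qquad T(\pi)=|\pi|^{\iota}I(\pi)^{1/p}.$$
The IPM-regularized formulation with weight $\lambda>0$ is
$$U_\lambda(\mu,\nu)=\inf_{\pi\in\mathcal R^+(\mathcal X\times\mathcal X)}\Big(T(\pi)^q+\lambda\gamma_G^q(\pi_1,\mu)+\lambda\gamma_G^q(\pi_2,\nu)\Big)^{1/q}.\tag{1}$$
With $\iota=1-1/p$ this is the general family (5) of Manupriya et al. (2022). With $\iota=0$ and $p=q=2$ it is the square root of their formulation (8), with equal weights and a general IPM.

We write $\ell=\lambda^{1/q}$. Minkowski's inequality gives
$$|U_\lambda(\mu',\nu')-U_\lambda(\mu,\nu)|\le\ell\gamma_G(\mu',\mu)+\ell\gamma_G(\nu',\nu).\tag{2}$$

Fix $p,q,\iota$. We say that $G$ has **distortion at most $K$** if, for every $\lambda>0$, there is a metric $\mathsf d_\lambda$ on $\mathcal R^+(\mathcal X)$ with $\mathsf d_\lambda\le U_\lambda\le K\mathsf d_\lambda$. This implies
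$$U_\lambda(\mu_0,\mu_N)\le K\sum_{i=1}^N U_\lambda(\mu_{i-1},\mu_i)\tag{3}$$
for every finite chain. Conversely, if (3) holds and $U_\lambda$ separates measures, the infimum of the sums over all chains is such a metric.

The **sample complexity** $n_G(\varepsilon)$ is the least $n$ with the following property. Some estimator, given $n$ independent samples from each of any $\mu,\nu\in\mathcal R_1^+(\mathcal X)$, is within $\varepsilon$ of $U_1(\mu,\nu)$ with probability at least $2/3$.

## 3 Metric Property and Sample Complexity

### 3.1 Proposed Regularizer

For a continuous non-decreasing function $\varphi:[0,2]\to[0,\infty)$ with $\varphi(0)=0$, define
$$Q_\varphi f(z)=\min_{x\in\mathcal X}\ f(x)+\varphi(|x-z|).$$
Let $\mathcal B$ be the union of the RKHS unit balls of the kernels $e^{-|x-y|^2/2}$ and $\langle x,y\rangle$.

Given $K>1$, set $\theta=K^{-1/2}$ and $M=\max\{1,64/(\sqrt K-1)^2\}$. Let $G^0$ be the smallest closed, absolutely convex subset of $\mathcal C(\mathcal X)$ such that
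$$\mathcal B\subset G^0\qquad\text{and}\qquad\theta Q_\varphi G^0\subset G^0\ \text{ for all }\varphi.$$
The proposed generating set adds constants:
$$G_K=G^0+[-M,M].$$
It is rotation invariant, by minimality. The discount plays a role similar to the one in probabilistic bisimulation metrics (Desharnais et al., 2004).

**Theorem 3.1.** *For every $d$ and $K>1$, the set $G_K$ satisfies Assumptions 2.1 and 2.2 with $b=1/9$. For all $p,q,\iota$ it has the following properties.*

1. *Its distortion is at most $K$.*
2. *On probability measures, $U_\lambda$ increases to the $p$-Wasserstein metric as $\lambda\to\infty$. If $\iota=1-1/p$, $q=1$ and $\lambda\ge1$, then $U_\lambda(\delta_x,\delta_y)=|x-y|$.*
3. *There is an absolute constant $C$ such that, whenever $0<\varepsilon\le1/2$ and*
$$\log n\ge C\Big(1+\frac{\log(1/\varepsilon)}{\log K}\Big)\log\frac{K}{(K-1)\varepsilon},$$
*all probability measures satisfy $\mathbb E\gamma_{G_K}(\hat\mu_n,\mu)\le\varepsilon$. Hence $\mathbb E|U_\lambda(\hat\mu_n,\hat\nu_n)-U_\lambda(\mu,\nu)|\le2\lambda^{1/q}\varepsilon$.*

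The proof is in Appendix A. Closure under $Q_\varphi$ lets us move all the IPM errors in a chain to its two ends. The factor $1/\theta$ is paid once, whatever the length of the chain. Because of the discount, only $O(1+\log(1/\varepsilon)/\log K)$ layers of the construction matter at accuracy $\varepsilon$. Each layer multiplies the metric entropy by a polynomial factor.

**Remark 3.2.** For $\iota=0$, the choice $\theta=M=1$ gives an exact metric for every $p,q,\lambda$. The conclusion of part 3 then holds for $\log n\ge C\varepsilon^{-2}\log(1/\varepsilon)$, again independently of $d$. See the end of Appendix A.

### 3.2 Lower Bound for General Regularizers

**Theorem 3.3.** *For each $p\ge1$ there is $c>0$ such that the following holds for all $q,\iota$. Let $G$ satisfy Assumptions 2.1 and 2.2 at level $b$, and have distortion at most $K$. Put $L=\log(2K/b)$ and suppose that $d\ge1/\varepsilon$.*

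1. *If $\log(1/\varepsilon)\ge L^2/c$, then*
$$\log n_G(\varepsilon)\ge c\log^{3/2}(1/\varepsilon).$$
2. *Suppose that $G$ is rotation invariant, or that $d$ exceeds a threshold $d_0(\varepsilon,K,b,p)$. If $\log(1/\varepsilon)\ge L/c$, then*
$$\log n_G(\varepsilon)\ge c\,\frac{\log^2(1/\varepsilon)}{L}.$$

The proof is in Appendix B. By duality, (3) places a function of controlled norm between any admissible pair of Kantorovich potentials. We choose the potentials so that this function must decode a binary code with $m$ message bits. Each decoding round multiplies the number of points that can be shattered by $m$, but multiplies the norm by only $O(K/b)$.

Let $n^*(\varepsilon,K)=\sup_d\inf_G n_G(\varepsilon)$. The infimum is over sets of distortion at most $K$ that satisfy Assumptions 2.1 and 2.2 with $b=1/9$.

**Corollary 3.4.** *There are constants $c,C>0$, depending only on $p$, such that for $2\le K\le\varepsilon^{-c}$,*
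$$c\,\frac{\log^2(1/\varepsilon)}{\log K}\le\log n^*(\varepsilon,K)\le C\,\frac{\log^2(1/\varepsilon)}{\log K}.$$

*Proof.* For the upper bound, apply Theorem 3.1 with accuracy $\varepsilon/6$ and use Markov's inequality. For the lower bound, apply part 2 of Theorem 3.3, noting that $L=\log(18K)\le6\log K$. ∎

### 3.3 Case: MMD Regularization

Since MMD is easy to estimate, the lower bound forces its distortion to be large.

**Corollary 3.5.** *Fix $p,q,\iota$ and a radial kernel as in Section 2.1. There is $c>0$ such that, for all large $d$, the distortion of its RKHS unit ball is at least $d^c$.*

*Proof.* The ball is rotation invariant, and $\mathbb E\gamma_G(\hat\mu_n,\mu)=O(n^{-1/2})$ uniformly in $d$. So (2) gives $n_G(1/d)=O(d^2)$. By part 2 of Theorem 3.3, either $L>c\log d$ or $c\log^2d/L\le2\log d+O(1)$. In both cases $L$ is at least a constant multiple of $\log d$. ∎

**Remark 3.6.** Corollary 3.5 includes $p=1$. It therefore conflicts with Theorems 3.1 and 3.2 of Manupriya et al. (2022) and the metricity corollary of Manupriya et al. (2024). The following example refutes those statements directly.

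Take $d=p=q=\lambda=1$ and the universal kernel $1+k_x(y)$, where $k_x(y)=e^{-(x-y)^2/(2\sigma^2)}$. Put $\tau=e^{-1/(32\sigma^2)}$. The functions $f=(1-k_0)/2$ and $g=(k_1-\tau)/2$ lie in the RKHS unit ball.

They satisfy $g(y)-f(x)\le|x-y|$. Indeed, the left side is always at most $1/2$. If $|x-y|<1/2$, then $|x|\ge1/4$ or $|y-1|\ge1/4$, and the left side is at most zero. Integrating against any plan gives $U_1(\delta_0,\delta_1)\ge(1-\tau)/2$.

Now let $\mu,\nu$ be uniform on $[0,1/8]$ and $[7/8,1]$. As $\sigma\to0$,
$$U_1(\delta_0,\mu)+U_1(\mu,\nu)+U_1(\nu,\delta_1)\le\tfrac18+\gamma_G(\mu,\nu)\to\tfrac18.$$
So the triangle inequality fails for small $\sigma$. The earlier proof treats $U_\lambda$ as unchanged when a common measure is added to both arguments. The constraint $\pi\ge0$ gives only one inequality.

## 4 Conclusion

On the Euclidean ball, IPM regularization can give an almost exact metric with dimension-free sample complexity. Among regularizers that detect low-order moments and have bounded distortion at all weights, the best such complexity is quasi-polynomial.

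Our results are statistical: we give no efficient algorithm for the proposed regularizer. We also leave open the sharp dependence on $K$ as $K\downarrow1$, and the best rate when $d$ is fixed and $\varepsilon\to0$.

## A Proof of Theorem 3.1

Both appendices use the following case of the minimax theorem (Sion, 1958). Consider a function on a product of two convex sets that is affine and continuous in each variable. If the first set is compact, then the minimum over it can be exchanged with the supremum over the second.

In this appendix, $\gamma=\gamma_{G_K}$ and $\gamma^0=\gamma_{G^0}$. Thus
$$\gamma(\mu,\nu)=\gamma^0(\mu,\nu)+M\big||\mu|-|\nu|\big|.$$
The letter $C$ denotes absolute constants.

### A.1 Structure of the generating set

**Lemma A.1.** *Every $f\in G^0$ is 1-Lipschitz and bounded by one. For each $\delta>0$ there is a subspace $E_f$ of dimension at most $36/\delta^2$ such that*
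$$|f(x)-f(x')|\le\delta\quad\text{whenever }|x|=|x'|\text{ and }x-x'\perp E_f.$$

*Proof.* For a unit vector $v$, let $\varrho_v$ be the reflection in $v^\perp$. Let $\mathcal A$ consist of the 1-Lipschitz functions $f$, bounded by one, for which some positive semidefinite $S$ with $\operatorname{tr}S\le1$ satisfies
$$\|f\circ\varrho_v-f\|_\infty\le6\langle Sv,v\rangle^{1/2}\quad\text{for all unit }v.\tag{4}$$
The trace condition is modelled on the subspace robust distances of Paty & Cuturi (2019). The set $\mathcal A$ is closed, and it is absolutely convex by Jensen's inequality.

We check that $\mathcal B\subset\mathcal A$. Both feature maps are 1-Lipschitz and have norm at most one. For $f=\langle a,\cdot\rangle$, take $S=aa^\top$. A function in the Gaussian ball has the form $e^{-|x|^2/2}F(x)$, where
$$F(x)=\sum_{k\ge0}\frac{\langle A_k,x^{\otimes k}\rangle}{\sqrt{k!}},\qquad\sum_k\|A_k\|_{\rm HS}^2\le1,$$
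and the tensors $A_k$ are symmetric. Define $\langle Sv,v\rangle=\sum_{k\ge1}\|A_kv\|_{\rm HS}^2$, so that $\operatorname{tr}S\le1$. Since $\sum_k k^2/k!=2e$, Cauchy–Schwarz gives $|\partial_vF|\le\sqrt{2e}\,\langle Sv,v\rangle^{1/2}$ on $\mathcal X$. This implies (4).

Next, $Q_\varphi$ preserves $\mathcal A$. It satisfies $\min f\le Q_\varphi f\le f$, commutes with reflections, and is a contraction in the supremum norm. For the Lipschitz bound, let $x$ be optimal for $z$, and let $z'\in\mathcal X$. Moving $x$ towards $z'$ by at most $|z-z'|$ gives a point $x'$ with $|x'-z'|\le|x-z|$. Hence $Q_\varphi f(z')\le Q_\varphi f(z)+|z-z'|$.

Therefore $G^0\subset\mathcal A$. Let $E_f$ be spanned by the eigenvectors of $S$ with eigenvalue greater than $\delta^2/36$. Apply (4) with $v=(x-x')/|x-x'|$. ∎

By the Arzelà–Ascoli theorem, $G_K$ is compact. It contains the Gaussian ball, so both assumptions hold.

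### A.2 Metric properties

Consider measures $\mu,\nu$ and plans $\pi^1,\dots,\pi^N$, where $\pi^i$ has marginals $s_i,t_i$. Set $t_0=\mu$ and $s_{N+1}=\nu$.

**Lemma A.2.** *Let $G'$ be $G^0$ or $G_K$. Put*
$$w=\sum_{i=1}^NI(\pi^i)^{1/p},\qquad\Gamma=\sum_{i=0}^N\gamma_{G'}(t_i,s_{i+1}).$$
*There is a plan $\pi$ of mass $(|\mu|+|\nu|)/2$ with $I(\pi)\le w^p$, such that $\gamma_{G'}(\pi_1,\mu)$ and $\gamma_{G'}(\pi_2,\nu)$ are at most $\Gamma/(2\theta)$.*

*Proof.* Since $Q_\varphi$ commutes with adding constants, $\theta Q_\varphi G'\subset G'$ in both cases.

Fix $f\in G'$, $a\ge0$ and numbers $w_i>I(\pi^i)^{1/p}$. Put $\tau_i=\sum_{l>i}w_l$. Define $h_N=f$ and
$$h_i(x)=\min_y\ f(y)+a(\tau_0/\tau_i)^{p-1}|x-y|^p\qquad(0\le i<N).$$
Convexity of $r\mapsto r^p$ and the identity $\tau_{i-1}=w_i+\tau_i$ give
$$h_{i-1}(x)\le h_i(y)+a(\tau_0/w_i)^{p-1}|x-y|^p.$$
We integrate against $\pi^i$, and also use $\theta h_i\in G'$:
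$$\int h_{i-1}\,ds_i\le\int h_i\,dt_i+a\tau_0^{p-1}w_i,\qquad\int h_i\,dt_i\le\int h_i\,ds_{i+1}+\frac{\gamma_{G'}(t_i,s_{i+1})}{\theta}.$$
Sum these inequalities and let $\tau_0\downarrow w$. The function $h_0$ does not depend on the $w_i$, so
$$\int h_0\,d\mu-\int f\,d\nu-aw^p\le\Gamma/\theta.$$
The left side equals
$$\min_{\pi:\,\pi_1=\mu}\ \int f\,d(\pi_2-\nu)+a\big(I(\pi)-w^p\big).$$
By the minimax theorem, one plan satisfies the bound for all $(f,a)$. This plan has $\pi_1=\mu$, $I(\pi)\le w^p$ and $\gamma_{G'}(\pi_2,\nu)\le\Gamma/\theta$. Reversing the chain gives a corresponding plan with $\pi_2=\nu$. Average the two. ∎

We now prove (3). Let $\pi^i$ be any plan for the pair $(\mu_{i-1},\mu_i)$, and let $V$ be the sum of their objective values in (1). Take $\mu=\mu_0$ and $\nu=\mu_N$, and put
$$\bar T=\sum_iT(\pi^i),\qquad\Gamma^0=\sum_i\gamma^0(t_i,s_{i+1}),\qquad\Delta=\sum_i\big||t_i|-|s_{i+1}|\big|,$$
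and $\Gamma=\Gamma^0+M\Delta$. Use Minkowski's inequality, average the last two coordinates, and apply the triangle inequality for $\gamma$. This gives
$$\|(\bar T,\ell\Gamma/2,\ell\Gamma/2)\|_q\le V.\tag{5}$$
If $\iota=0$, Lemma A.2 immediately gives $U_\lambda(\mu,\nu)\le V/\theta$.

Suppose that $\iota=1-1/p$, and put $\eta=M^{-1/2}\le1$. Let $m$ be the smallest of the masses $|\mu|,|\nu|,|\pi^i|$. Then $\bar m=(|\mu|+|\nu|)/2$ is at most $m+\Delta$, and $\big||\mu|-|\nu|\big|\le\Delta$. By (5), $\ell\Delta\le2\eta^2V$.

*Case $\ell m\le\eta V$.* Use the diagonal plan with marginal $(\mu+\nu)/2$. Each marginal error equals $\gamma(\mu,\nu)/2\le m+\Delta+\Gamma/2$. Hence
$$U_\lambda(\mu,\nu)\le V+2\ell(m+\Delta)\le(1+6\eta)V.$$

*Case $\ell m>\eta V$.* Now $\bar m/m\le1+2\eta$. Functions in $G^0$ are bounded by one, so measures $s,t$ of mass at least $m$ satisfy
$$m\,\gamma^0(s/|s|,t/|t|)\le\gamma^0(s,t)+\big||s|-|t|\big|.$$
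Normalize $\mu,\nu$ and the $\pi^i$ to mass one. Apply Lemma A.2 with $G^0$, and multiply the resulting plan by $\bar m$. The new plan $\pi$ has $T(\pi)\le(1+2\eta)\bar T$. Each of its marginal errors in $\gamma$ is at most
$$(1+2\eta)\frac{\Gamma^0+\Delta}{2\theta}+\frac{(1+M)\Delta}{2}\le(1+2\eta)^2\frac{\Gamma}{2\theta}.$$

In both cases $U_\lambda(\mu,\nu)\le(1+8\eta)V/\theta\le KV$. This proves (3).

Since $1\in G_K$, plans with bounded objective have bounded mass. The infimum in (1) is therefore attained, by weak compactness. The Gaussian kernel is universal, so a plan with objective zero has marginals $\mu,\nu$ and lies on the diagonal. Thus $U_\lambda$ separates measures, and part 1 follows.

For probability measures, $U_\lambda\le W_p$, where $W_p$ is the Wasserstein metric. As $\lambda\to\infty$, the marginal errors of optimal plans tend to zero. Their weak cluster points are couplings of $\mu$ and $\nu$, so $U_\lambda\uparrow W_p$.

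Finally, testing with a linear function shows that every plan satisfies
$$|x-y|\le\gamma(\pi_1,\delta_x)+\gamma(\pi_2,\delta_y)+|\pi|^{1-1/p}I(\pi)^{1/p}.$$
This proves part 2.

### A.3 Sample complexity

We use the standard perceptron covering bound (see Zhang, 2002).

**Lemma A.3.** *Let $\psi_1,\dots,\psi_n$ lie in the unit ball of a Hilbert space. The set $\{(\langle f,\psi_i\rangle)_i:\|f\|\le1\}$ is covered by at most $(2n+1)^{1/\delta^2}$ supremum-norm balls of radius $\delta$.*

*Proof.* Start from $f'=0$. While some $|\langle f-f',\psi_i\rangle|$ exceeds $\delta$, add $\pm\delta\psi_i$ to $f'$ with the matching sign. Each step decreases $\|f-f'\|^2$ by more than $\delta^2$, so there are at most $1/\delta^2$ steps. ∎

Put $\mathcal X_k=\mathcal X\cap\mathbb R^{\min(k,d)}$. Let $H(k,\varepsilon)$ be one plus the logarithm of the covering number of $G^0|_{\mathcal X_k}$ at radius $\varepsilon$ in the supremum norm. The centers may be arbitrary bounded functions. In particular, $H(k,1)=1$.

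**Lemma A.4.** *Let $0<\delta\le1/2$ and $k'=k+\lfloor36/\delta^2\rfloor+1$. Then*
$$H(k,\theta\varepsilon+6\delta)\le(k/\delta)^C H(k',\varepsilon).$$

*Proof.* We first cover the functions $Q_\varphi f$ on $\mathcal X_k$, for $f\in G^0$. Let $E=\operatorname{span}(\mathcal X_k)+E_f$. Choose a subspace $W\supset E$ of dimension $\min(k',d)$. Either $W=\mathbb R^d$ or $W\ne E$.

Every $x\in\mathcal X$ therefore has a counterpart $x'\in W$ with $|x'|=|x|$ and $x-x'\perp E$. The two points have the same distance to each $z\in\mathcal X_k$, and $|f(x)-f(x')|\le\delta$. Rotate $W$ onto $\mathbb R^{\min(k',d)}$ while fixing $\mathcal X_k$ pointwise. We find that on $\mathcal X_k$, the function $Q_\varphi f$ is within $\delta$ of
$$z\mapsto\inf_{x\in\mathcal X_{k'}}\tilde f(x)+\varphi(|x-z|)$$
for some $\tilde f\in G^0$.

Replacing $\varphi$ by $\min(\varphi,2)$ does not change this function. Now round both the argument and the value of $\varphi$ down to multiples of $\delta$. Since $\tilde f$ is 1-Lipschitz and $x$ can be moved towards $z$, the change is at most $2\delta$. There are at most $(3/\delta)^{3/\delta}$ rounded profiles. Replacing $\tilde f$ by a covering center costs a further $\varepsilon$.

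Let $Y$ be a $\delta$-net of $\mathcal X_k$ with $|Y|\le(3/\delta)^k$. Let $\mathcal S$ consist of $\mathcal B$ and all functions $\pm\theta Q_\varphi f$ with $f\in G^0$. By the above and Lemma A.3, $\mathcal S|_Y$ has a cover of radius $\theta\varepsilon+3\delta$ and size at most
$$2(2|Y|+1)^{1/\delta^2}+2(3/\delta)^{3/\delta}e^{H(k',\varepsilon)}.\tag{6}$$

By minimality, $G^0$ is the closed convex hull of $\mathcal S$. We apply Maurey's sampling argument (Pisier, 1981). Hoeffding's inequality shows that every convex combination of members of $\mathcal S$ is within $\delta$, on $Y$, of an average of $N_0=\lceil2\delta^{-2}\log(4|Y|)\rceil$ members. Taking the closure costs $\delta$. Passing from $Y$ to $\mathcal X_k$ costs another $\delta$. The resulting cover has size at most the $N_0$-th power of (6), which proves the claim. ∎

Let $0<\varepsilon\le1/2$, and set
$$\delta=\frac{(1-\theta)\varepsilon}{12},\qquad R=\Big\lceil\frac{\log(2/\varepsilon)}{\log(1/\theta)}\Big\rceil\le\frac1\delta.$$
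Apply Lemma A.4 $R$ times, starting from radius one. The final radius is at most $\theta^R+6\delta/(1-\theta)\le\varepsilon$. All dimensions involved are at most $k+37/\delta^3$. Hence
$$H(k,\varepsilon)\le(k/\delta)^{CR}.\tag{7}$$

Now take $k=\lfloor36/\varepsilon^2\rfloor$ and any points $x_1,\dots,x_n\in\mathcal X$. We claim that on these points $G^0$ has a $4\varepsilon$-cover whose logarithmic size is at most
$$H_n=H(k+1,\varepsilon)+C\varepsilon^{-8}\log(2n+1).$$
This is immediate if $d\le k+1$. Otherwise, let $f\in G^0$ and apply Lemma A.1 with accuracy $\varepsilon$. Choose a $k\times d$ matrix $A$ with orthonormal rows whose span contains $E_f$. Define
$$\psi_A(x)=\Big(Ax,\sqrt{|x|^2-|Ax|^2}\Big)\in\mathcal X_{k+1}.$$
Then $\|f-\tilde f\circ\psi_A\|_\infty\le\varepsilon$ for a rotation $\tilde f\in G^0$ of $f$.

Apply Lemma A.3 to each row of $A$, with accuracy $\varepsilon^3/12$. This divides the matrices into at most $(2n+1)^{C\varepsilon^{-8}}$ classes. Within a class, $|Ax_i-A'x_i|\le\varepsilon^2$ for all $i$, and so $|\psi_A(x_i)-\psi_{A'}(x_i)|\le2\varepsilon$. Replace $A$ by a representative of its class, and then $\tilde f$ by a covering center. This proves the claim.

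Symmetrization and the maximal inequality for a finite class now give
$$\mathbb E\gamma(\hat\mu_n,\mu)=\mathbb E\gamma^0(\hat\mu_n,\mu)\le8\varepsilon+2\sqrt{2H_n/n}.\tag{8}$$
By (7), this is at most $9\varepsilon$ once $\log n\ge CR\log(1/\delta)$. Replace $\varepsilon$ by $\varepsilon/9$ and use $1-\theta\ge(K-1)/(2K)$. Together with (2), this proves part 3. ∎

For Remark 3.2, note that Lemmas A.1 and A.2 and inequalities (5) and (8) remain valid when $\theta=M=1$. For $\iota=0$ they give (3) with constant one. In (8), use the elementary bound $H(k+1,\varepsilon)\le(6/\varepsilon)^{k+2}$ for bounded Lipschitz functions.

## B Proof of Theorem 3.3

Write $\gamma=\gamma_G$ and $\kappa=16K/b$.

### B.1 Inserting a function between two potentials

The triangle inequality enters only through the next lemma. It resembles Ilmanen's insertion lemma (see Fathi & Zavidovique, 2010), with membership in a multiple of $G$ in place of smoothness.

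**Lemma B.1.** *Let $t\ge a>0$ and $f,g\in tG$. Suppose that $|\min f|\le a$, $|\max g|\le a$, and*
$$g(y)-f(x)\le a|x-y|^p\quad\text{for all }x,y\in\mathcal X.$$
*Put $a'=(3\kappa)^pa$. There is $h\in\kappa tG$, with Lipschitz constant at most $2^{p+2}a'$, such that*
$$g(y)-a'|y-z|^p\le h(z)\le f(x)+a'|x-z|^p\quad\text{for all }x,y,z\in\mathcal X.\tag{9}$$

*Proof.* Fix $n\ge1$ and plans $\rho^0,\dots,\rho^{n+1}$. Put $\mu=\rho^0_1$, $\nu=\rho^{n+1}_2$ and
$$w=\sum_{i=0}^{n+1}I(\rho^i)^{1/p},\qquad\Gamma=\sum_{i=0}^n\gamma(\rho^i_2,\rho^{i+1}_1).$$
We first show that
$$\int g\,d\nu-\int f\,d\mu\le a(\kappa w)^p+\kappa t\Gamma.\tag{10}$$
Both sides are homogeneous of degree one, so we may assume that the largest mass $|\rho^i|$ is one. It suffices to prove (10) with $w,\Gamma$ replaced by arbitrary larger numbers, so we may treat them as positive.

The left side of (10) is at most $2a$. Thus (10) holds if $\kappa w\ge2$ or $\kappa\Gamma\ge2$. Assume from now on that $w,\Gamma<b/(8K)$.

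Choose $\lambda$ so that $\ell=w/\Gamma$. We have $U_\lambda(\rho^i_1,\rho^i_2)\le I(\rho^i)^{1/p}$, and a diagonal plan shows that $U_\lambda\le\ell\gamma$. By (3), $U_\lambda(\mu,\nu)\le2Kw$. Hence some plan $\pi$ satisfies
$$T(\pi)\le3Kw,\qquad\gamma(\pi_1,\mu)\le3K\Gamma,\qquad\gamma(\pi_2,\nu)\le3K\Gamma.$$
The function $\omega$ is 1-Lipschitz and belongs to $G$. Its integral therefore varies by at most $w+\Gamma$ along the chain, and it is at least $b$ at a measure of mass one. It follows that
$$|\pi|\ge\int\omega\,d\pi_1\ge b-w-\Gamma-3K\Gamma\ge3b/8.$$
Consequently $I(\pi)\le(8Kw/b)^p$. The left side of (10) is at most $aI(\pi)+6Kt\Gamma$, which proves (10).

Set $a_0=a_{n+1}=a'$, and $a_i=a'n^{p-1}$ for $1\le i\le n$. Hölder's inequality gives $a(\kappa w)^p\le\sum_i a_iI(\rho^i)$. With $\phi_{-1}=f$ and $\phi_{n+1}=g$, inequality (10) implies
$$\min_{\phi_0,\dots,\phi_n\in\kappa tG}\ \sum_{i=0}^{n+1}\int\big[\phi_i(y)-\phi_{i-1}(x)-a_i|x-y|^p\big]\,d\rho^i\le0.$$
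By the minimax theorem, one tuple $(\phi_i)$ works for all plans. Testing with single Dirac masses gives
$$\phi_i(y)-\phi_{i-1}(x)\le a_i|x-y|^p\quad\text{for all }i,x,y.$$

In particular, $\phi_0\ge\dots\ge\phi_n$, and each of these functions satisfies (9). Also $\phi_0-\phi_n\le2a+2^{p+1}a'$. The average $h_n=n^{-1}\sum_{i=1}^n\phi_i$ lies in $\kappa tG$ and satisfies (9). For $|x-y|\le1/n$,
$$h_n(y)-h_n(x)\le\frac{\phi_0(x)-\phi_n(x)+a'}{n}\le\frac{2^{p+2}a'}{n}.$$
By compactness, a subsequence of $(h_n)$ converges uniformly. Subdividing line segments shows that its limit has the stated Lipschitz constant. ∎

### B.2 A finite configuration

Fix an even integer $m\ge2$, an integer $R\ge1$ and a tolerance $\eta\in(0,1/4]$. Set
$$\beta=96\kappa/\eta,\qquad\Pi=m\beta^{R+1}.$$
Call a quantity *moderate* if it is at most $\Pi^C$ for a constant $C$ depending only on $p$. Thus $m$, $2^R$, $\kappa$, $1/b$ and $1/\eta$ are moderate.

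**The code.** Choose $v_1,\dots,v_{8m}\in\mathbb F_2^m$ so that every $u\ne0$ has $\langle v_i,u\rangle=1$ for at least a quarter of the indices. Such vectors exist: by Hoeffding's inequality, a random choice fails with probability at most $2^me^{-m}$. Write $\chi_i(u)=(-1)^{\langle v_i,u\rangle}$.

Form a list of $J=O(m^2)$ vectors, consisting of:

- the $m$ unit vectors;
- the $m+1$ prefixes of each $v_i$, padded with zeros;
- $m+2$ further copies of each $v_i$.

Let $\xi(u)\in\mathbb R^J$ have entries $J^{-1/2}(-1)^{\langle v,u\rangle}$, as $v$ runs through the list. It is a unit vector. The copies fill at least half of the list, so $|\xi(u)-\xi(u')|\ge1/2$ for $u\ne u'$.

**The points.** Put $r_j=s\beta^{j-R-1}$ for $0\le j\le R+1$. Let $Z$ consist of the points
$$\big(r_0e_w;\ r_1\xi(u_1),\ se_{y_1};\ \dots;\ r_R\xi(u_R),\ se_{y_R}\big),$$
where $w\in\{\pm1\}^R$, $u_j\in\mathbb F_2^m$ and $y_j\in\{1,\dots,m\}$. Here $e_w$ and $e_y$ are standard basis vectors of $\mathbb R^{2^R}$ and $\mathbb R^m$.

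Choose $s$ so that $Z$ lies on the unit sphere. Then $(R+1)^{-1/2}\le s\le1$. Both $1/r_0$ and the number of coordinates $d_1=2^R+R(J+m)$ are moderate. We assume $d>d_1$, so that $Z\subset\mathcal X$. This is verified in Section B.5.

**Polynomials.** Let $\omega_0$ be the value of $\omega$ on the sphere. Consider a polynomial $P$ of degree at most four whose coefficients have moderate absolute sum. We call it a *moderate polynomial*. The function $\omega P/\omega_0$ agrees with $P$ on $Z$ and has a moderate Lipschitz constant. By polarization and Assumption 2.2, it lies in a moderate multiple of $G$.

**Lemma B.2.** *If $0<\sigma\le1$ and $1/\sigma$ is moderate, there is a moderate polynomial $P_\sigma$ that vanishes on $Z$, is non-negative on $\mathcal X$, and is at least one at every point of $\mathcal X$ at distance at least $\sigma$ from $Z$.*

*Proof.* Rescale the first $d_1$ coordinates so that, on $Z$, they lie in $\{0,1\}$ in the basis-vector blocks and in $\{\pm1\}$ in the code blocks. Call the rescaled coordinates $X_\alpha$.

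In each basis-vector block, impose $X_\alpha^2=X_\alpha$ and $\sum_\alpha X_\alpha=1$. In each code block, impose $X_\alpha^2=1$. Also impose $X_\alpha=X_{\alpha'}X_{\alpha''}$ whenever the list vector at $\alpha$ is the sum of those at $\alpha'$ and $\alpha''$, with repeated indices allowed. These equations define exactly $Z$: read $u$ from the unit vectors and use induction along the prefixes.

Let $x'$ be the projection of $x$ onto $\mathbb R^{d_1}$. Let $P(x)$ be $1-|x'|^2$ plus the sum of the squared residuals of the equations. Put $\tau=\sigma/(20d_1)$.

Suppose that $x\in\mathcal X$ and $P(x)<\tau^2$. Then $|x-x'|<\tau$, and each $X_\alpha$ is within $2\tau$ of an allowed value. After rounding to these values, all residuals are integers of absolute value less than one. The rounded point is therefore in $Z$, and $\operatorname{dist}(x,Z)\le\tau+2\tau\sqrt{d_1}<\sigma$. Take $P_\sigma=P/\tau^2$. ∎

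### B.3 One decoding round

Put $\Lambda=2^{p+3}(12\kappa/r_1)^p$, which is moderate. Define the compact, absolutely convex sets
$$\mathcal K(t)=\{h|_Z:\ h\in tG,\ h\text{ is }\Lambda\text{-Lipschitz}\}.$$
Distances between functions on $Z$ are taken in the supremum norm.

For indices $i_{j+1},\dots,i_R\in\{1,\dots,8m\}$, let $\mathcal F_j(i_{j+1},\dots,i_R)$ be the set of functions $Z\to[-1,1]$ that depend only on
$$y_1,\dots,y_j\qquad\text{and}\qquad\chi_{i_{j+1}}(u_{j+1}),\dots,\chi_{i_R}(u_R).$$
Let $\mathcal F_j$ be the union over all choices of indices. A member of $\mathcal F_0$ depends on only $R$ bits. A member of $\mathcal F_R$ takes $m^R$ freely chosen values.

**Lemma B.3.** *There are moderate numbers $t_0,\dots,t_R$ such that the following holds for every $\delta\in[\eta,1/4]$. If $j=0$, or if every member of $\mathcal F_{j-1}$ is within $\delta/64$ of $2\mathcal K(t_{j-1})$, then every member of $\mathcal F_j$ is within $\delta$ of $\mathcal K(t_j)$.*

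*Proof.* By convexity, it suffices to treat a $\{\pm1\}$-valued $\Phi\in\mathcal F_j(i_{j+1},\dots,i_R)$. Points of $Z$ with different values of $\Phi$ are at distance at least $r_{j+1}/2$.

*Step 1: guessing.* We construct a moderate polynomial $\psi$ and a function $D$ on $Z$ with two properties:

- $|\psi-\Phi|\le D$ on $Z$;
- every $z\in Z$ has a point $z^*\in Z$ with $|z-z^*|\le2r_j$, $\Phi(z^*)=\Phi(z)$ and $D(z^*)=0$.

For $j=0$, write $\Phi=\Psi(\chi_{i_1}(u_1),\dots,\chi_{i_R}(u_R))$. Set
$$\psi=\Psi(w),\qquad D=\sum_{l=1}^R\big(1-w_l\chi_{i_l}(u_l)\big).$$
Every function of $w$ is linear in the block $r_0e_w$. So $\psi$ and $D$ are moderate polynomials. The point $z^*$ is obtained by setting $w$ to the correct bits.

For $j\ge1$, define $u^*\in\mathbb F_2^m$ by letting $(-1)^{u^*_l}$ be the value of $\Phi$ when $y_j$ is replaced by $l$. The vector $u^*$ depends only on $y_1,\dots,y_{j-1}$ and the bits $\chi_{i_l}(u_l)$ with $l>j$. Set
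$$\psi=(-1)^{(u_j)_{y_j}},\qquad D=\frac1m\sum_{i=1}^{8m}\mathbf 1\big[\chi_i(u_j)\ne\chi_i(u^*)\big].$$
The function $\psi$ is bilinear in the two blocks with index $j$, so it is a moderate polynomial. If $u_j=u^*$, then $D=0$ and $\psi=\Phi$. Otherwise $D\ge2$, by the choice of the code. The point $z^*$ is obtained by replacing $u_j$ with $u^*$.

*Step 2: extending to the ball.* Put $\tilde\psi=\omega\psi/\omega_0$. For $j=0$, put $\tilde D=\omega D/\omega_0$ and $t_{-1}=0$.

For $j\ge1$, the $i$-th indicator in $D$ belongs to $\mathcal F_{j-1}(i,i_{j+1},\dots,i_R)$. The hypothesis therefore gives a $16\Lambda$-Lipschitz function $\tilde D\in16t_{j-1}G$ with $|\tilde D-D|\le\delta/8$ on $Z$. The factor 16 does not depend on $m$, and this is the source of the gain.

In both cases, the functions $\tilde\psi\pm(\tilde D+\delta\omega/(4\omega_0))$ have Lipschitz constants and suprema bounded by a moderate number $\Lambda_1\ge1$. This number can be chosen independently of $j$, $\Phi$, $\delta$ and $t_{j-1}$.

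Let $\sigma=\min\{\eta/(8\Lambda_1),r_1/8\}$, and define
$$B=\tilde D+\frac{\delta\omega}{4\omega_0}+\frac{\Lambda_1+1}{b}\,\omega P_\sigma,\qquad f=\tilde\psi+B,\qquad g=\tilde\psi-B.$$
Within distance $\sigma$ of $z\in Z$, we have $g\le\Phi(z)\le f$. At all other points of $\mathcal X$, we have $g\le-1$ and $f\ge1$.

Thus $g\le1$ and $f\ge-1$ everywhere. Moreover, $g(y)>f(x)$ is possible only if $x$ and $y$ are near points of $Z$ with different values of $\Phi$. In that case $|x-y|\ge r_{j+1}/4$. Hence
$$g(y)-f(x)\le a|x-y|^p,\qquad a=2(4/r_{j+1})^p.$$
At the points $z^*$ we have
$$f(z^*)\le\Phi(z)+3\delta/8,\qquad g(z^*)\ge\Phi(z)-3\delta/8.$$
In particular, $|\min f|$ and $|\max g|$ are at most $2\le a$.

*Step 3: inserting.* There is a moderate $E\ge2(4/r_1)^p$, the same in every round, such that $f,g\in(16t_{j-1}+E)G$. Define
$$t_j=\kappa(16t_{j-1}+E).$$
Then $t_j\le(17\kappa)^{j+1}E\le\Pi E$, so all the $t_j$ are moderate.

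Lemma B.1 gives a $\Lambda$-Lipschitz function $h\in t_jG$. Taking $x=y=z^*$ in (9) gives
$$|h(z)-\Phi(z)|\le\frac{3\delta}{8}+2\Big(\frac{24\kappa}{\beta}\Big)^p\le\frac{3\delta}{8}+\frac\eta2\le\delta.\qquad∎$$

### B.4 Removing the error between rounds

Lemma B.3 multiplies the error by 64 in each round. For the sharp bound we remove this error by averaging over symmetries. In high dimension, any $G$ is nearly symmetric on some rotated copy of $Z$. This is the concentration argument of Gromov & Milman (1983).

**Lemma B.4.** *Suppose that $G$ is rotation invariant, or that $d$ is sufficiently large in terms of $Z$ and $\Lambda$. After replacing $G$ by a rotated copy, the following holds for all $j$. If every member of $\mathcal F_j$ is within $1/4$ of $\mathcal K(t_j)$, then every member is within $1/256$ of $2\mathcal K(t_j)$.*

*Proof.* Let $\Sigma$ be the finite group generated by permutations within the basis-vector blocks and by the translations $u_l\mapsto u_l+u$. It acts on $Z$ through signed permutation matrices. Since $d>d_1$, each of these extends to an element of $SO(d)$.

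Put $\zeta=2^{-11}$. We first arrange that
$$\operatorname{dist}(F\circ\varsigma,\mathcal K(t_j))\le\operatorname{dist}(F,\mathcal K(t_j))+4\zeta\tag{11}$$
for all $F\in[-2,2]^Z$, $\varsigma\in\Sigma$ and $j$. This is automatic if $G$ is rotation invariant.

Otherwise, for $O\in SO(d)$, define
$$\Delta_{F,j}(O)=\min\Big\{\max_{z\in Z}|h(Oz)-F(z)|:\ h\in t_jG\text{ is }\Lambda\text{-Lipschitz}\Big\}.$$
This function is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm. Under Haar measure, any such function differs from its mean by more than $\zeta$ with probability at most $2\exp(-(d-2)\zeta^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17).

Since $\Delta_{F\circ\varsigma,j}(O\varsigma)=\Delta_{F,j}(O)$, the means for $F$ and $F\circ\varsigma$ agree. For large $d$, a union bound gives one $O$ for which all deviations are at most $\zeta$, over all $j$ and all $F$ in the finite grid $(\zeta\mathbb Z\cap[-2,2])^Z$. Replace $G$ by $\{h\circ O:h\in G\}$. Rounding to the grid gives (11). The rotation changes neither the assumptions, the distortion nor $n_G$.

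Now fix $i_{j+1},\dots,i_R$. The class $\mathcal F_j(i_{j+1},\dots,i_R)$ consists exactly of the $[-1,1]$-valued functions invariant under a subgroup of $\Sigma$. This subgroup permutes the labels $w$ and $y_{j+1},\dots,y_R$. It translates $u_l$ arbitrarily for $l\le j$, and by elements of $\ker\chi_{i_l}$ for $l>j$.

Given $\Phi$ in this class, choose $F\in\mathcal K(t_j)$ within $1/4$ of it. Let $\bar F$ be the average of $F$ over the subgroup. By (11) and convexity, $\bar F$ is within $4\zeta$ of $\mathcal K(t_j)$. Also, $4(\Phi-\bar F)$ belongs to the same class as $\Phi$.

Repeating this step gives $\Phi=\sum_{i\ge0}4^{-i}\bar F_i$, where every $\bar F_i$ is within $4\zeta$ of $\mathcal K(t_j)$. Thus $\Phi$ is within $16\zeta/3<1/256$ of $\frac43\mathcal K(t_j)$. ∎

### B.5 From shattering to estimation

For part 1 of the theorem, take $\eta=64^{-R}/4$ and apply Lemma B.3 with $\delta=64^j\eta$ in round $j$. For part 2, take $\eta=\delta=1/4$ and alternate Lemmas B.3 and B.4. In both cases, every member of $\mathcal F_R$ is within $1/4$ of $\mathcal K(t_R)$.

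Choose $N=m^R$ points of $Z$, one for each value of $(y_1,\dots,y_R)$. Let $\mu$ be uniform on them. Let $\nu_S$ be uniform on a subset $S$ of size $N/2$. Approximating the sign pattern of $S$ gives a $\Lambda$-Lipschitz function $h\in t_RG$ with
$$\int h\,d(\nu_S-\mu)\ge1/2.$$

Suppose that a plan $\pi$ for $U_1(\mu,\nu_S)$ has objective value $V\le1$. Then $b|\pi|\le\int\omega\,d\pi_1\le2$. Hölder's inequality gives $\int|x-y|\,d\pi\le2V/b$ for either value of $\iota$. Therefore
$$1/2\le(2t_R+2\Lambda/b)V.$$
Hence there is $C_1=C_1(p)$ such that $U_1(\mu,\nu_S)>2\Pi^{-C_1}$ for every $S$. Enlarge $C_1$ so that also $d_1<\Pi^{C_1}$.

Suppose that $\Pi^{C_1}\le1/\varepsilon$. Then $d\ge1/\varepsilon>d_1$, as required in Section B.2. Since $U_1(\mu,\mu)=0$, an $\varepsilon$-accurate estimator distinguishes $\nu=\mu$ from $\nu=\nu_S$, with $S$ uniformly random. It succeeds with probability at least $2/3$ under each hypothesis.

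For $n\le N/2$, the samples from $\nu$ have the same law under both hypotheses, conditioned on there being no repetition. A repetition has probability at most $n^2/N$. The total variation distance between the two sample laws is therefore at most $n^2/N$. It must be at least $1/3$, so
$$\log n_G(\varepsilon)\ge\tfrac12(R\log m-\log3).\tag{12}$$

It remains to choose $m$ and $R$. Put $A=\log(1/\varepsilon)/(2C_1)$, and let $m$ be the largest even integer not exceeding $e^A$. Then $\Pi^{C_1}\le1/\varepsilon$ whenever $(R+1)\log\beta\le A$. If the constant $c$ in the theorem is small enough, $A$ is large and $\log m\ge A/2$. Note also that $\log(384\kappa)\le13L$.

*Part 1.* Here $\log\beta\le13L+5R$. For small $c$, the hypothesis gives $13L\le\sqrt A$. Take $R=\lfloor\sqrt A/3\rfloor-1$. Then $(R+1)\log\beta\le8A/9$, and (12) is at least a constant multiple of $A^{3/2}$.

*Part 2.* Here $\log\beta\le13L$, and the hypothesis makes $A/L$ large. Take $R=\lfloor A/(13L)\rfloor-1$. Then (12) is at least a constant multiple of $A^2/L$. The dimension required in Lemma B.4 depends only on $\varepsilon,K,b,p$. ∎
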